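\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Hof}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\transp}{^{\mathsf T}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\tr}{tr}
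\DeclareMathOperator*{\argmax}{argmax}

\title{Exact duality of Hoffman constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We establish a {\em duality identity} for the Hoffman constants of the conic systems
\[
\begin{array}{r} Ax-b\in S\\ x\in R\end{array}
\qquad\text{and}\qquad
\begin{array}{r} c-A\transp y\in R^*\\ y\in S^*.\end{array}
\]
The Hoffman constant of either system equals the supremum of the norms of the facial restrictions of the other. This turns the Hoffman duality inequality of Pe\~na, Vera, and Zuluaga into an equality. It requires neither polyhedrality nor a Slater condition, and it holds for all closed sublinear mappings between reflexive Banach spaces. We also give a necessary and sufficient condition on a pair of reference polyhedra for their primal and dual Hoffman constants to coincide for all data, as they do for boxes. Among full-dimensional centrally symmetric polytopes, such pairs are exactly the matching products of segments and polygons. Without central symmetry there are further pairs in dimensions three and four.
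\end{abstract}

\section{Introduction}

Hoffman's lemma~\cite{Hoff52} says that a point that nearly satisfies a consistent system of linear inequalities lies near a solution, with a constant of proportionality that is independent of the right-hand side. The best such constant controls the linear rate of many optimization algorithms, see for instance~\cite{AHLL23,PR19}.

Pe\~na, Vera, and Zuluaga~\cite{PVZ23} studied how these constants behave under duality. Their main theorem~\cite[Theorem 2]{PVZ23} states that a polyhedral sublinear mapping $\Phi$ and its upper adjoint $\Phi^*$ satisfy
\begin{equation}\label{eq.pvz}
\|\Phi\|\le \Hof(\Phi^*),
\end{equation}
where $\|\cdot\|$ is Robinson's norm and $\Hof(\cdot)$ is the Hoffman constant. Under a Slater condition this gives $\Hof(\Phi)\le\Hof(\Phi^*)$. Their examples show that the gap can be arbitrarily large. They also proved that the primal and dual Hoffman constants coincide for box-constrained problems, and they conjectured that other non-conic pairs behave in the same way. These results raise two questions.

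\begin{quote}
Which quantity attached to $\Phi$ is {\em equal} to $\Hof(\Phi^*)$? To what extent does Hoffman duality depend on polyhedrality, on the Slater condition, and on the geometry of the box?
\end{quote}

Our answer to the first question is a {\em Hoffman duality identity} (Theorem~\ref{thm.identity}). For every closed sublinear mapping between reflexive Banach spaces,
\begin{equation}\label{eq.main}
\sup_{F\text{ face of }\graph(\Phi)}\|\Phi_F\|=\Hof(\Phi^*),
\end{equation}
where $\Phi_F$ is the mapping with graph $F$. Inequality~\eqref{eq.pvz} is the single term $F=\graph(\Phi)$ in the polyhedral case.

As for the second question, the comparison $\Hof(\Phi)\le\Hof(\Phi^*)$ needs neither polyhedrality nor finite dimension (Corollary~\ref{cor.slater}). The Slater condition, however, is essentially necessary if the comparison is to hold in all norms (Theorem~\ref{thm.converse}). Finally, we confirm the conjecture on non-conic pairs and characterize the pairs of polyhedra that can replace the box (Theorems~\ref{thm.criterion} and~\ref{thm.classification}).

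Several earlier results are close to ours. For systems in standard inequality format, the extreme point version of~\eqref{eq.main} reduces to the classical expression of the Hoffman constant in terms of basic solutions~\cite{BT96,GHR95,KT95,Li93}. A semi-infinite extension of that expression is given in~\cite{CCP22}. Burke and Tseng~\cite{BT96} used Fenchel duality and the structure of the polar cone to study Hoffman's bound for inclusions $Ax-a\in K$, where $K\subseteq\R^m$ is a closed convex cone. Their work is the closest precedent for our use of decompositions of dual solutions. Polyhedral reference sets are treated in~\cite{PVZ21}, and norm duality for everywhere defined sublinear mappings is due to Borwein~\cite{Borw86}.

Our Theorem~\ref{thm.char} is a set-valued analogue of the subgradient tests for Lipschitz continuity of a convex function on its domain~\cite{NK19}. Related local criteria appear in~\cite{MLYY20,MWY24,ZN07}. The products of segments and polygons in Theorem~\ref{thm.classification} are familiar from Weil's description of the polytopes that are homothetic to their second projection body~\cite{Weil71}. To our knowledge, the identity~\eqref{eq.main} at this level of generality, the converse to the Slater comparison, and the characterization of reference pairs are new.

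\subsection{Overview of main results}

For $A\in\R^{m\times n}$ and reference sets $R\subseteq\R^n$ and $S\subseteq\R^m$, we follow~\cite{PVZ23} and write
\[
P_{A,R,S}(b):=\{x\in R: Ax-b\in S\}.
\]
The spaces $\R^n$ and $\R^m$ carry arbitrary norms. Dual variables are always measured in the dual norms, and we write $\|\cdot\|$ for all of these. The Hoffman constant $\Hof(P_{A,R,S})\in[0,\infty]$ is the least $H$ such that
\[
\dist(x,P_{A,R,S}(b))\le H\cdot\dist(Ax-b,S)\quad\text{for all }x\in R,\ b\in A(R)-S.
\]

Suppose first that $R$ and $S$ are closed convex cones, for example second-order or semidefinite cones. Corollary~\ref{cor.conic} states that
\[
\Hof(P_{A\transp,S^*,-R^*})=\sup\{\|P_{A,R',S'}\|: R'\text{ is a face of }R,\ S'\text{ is a face of }S\},
\]
and that the same holds with the two systems interchanged. No constraint qualification is involved. The identity also determines when the Hoffman constant is finite, which is not automatic for non-polyhedral cones. Theorem~\ref{thm.local} gives a companion identity for each fixed right-hand side.

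Suppose next that $R,Q\subseteq\R^n$ are polyhedra and $L\subseteq\R^m$ is a linear subspace. The problems
\begin{equation}\label{eq.pair}
\begin{array}{r} Ax-b\in L\\ x\in R\end{array}
\qquad\text{and}\qquad
\begin{array}{r} c-A\transp y\in Q\\ y\in L^\perp\end{array}
\end{equation}
have solution mappings $P_{A,R,L}$ and $P_{A\transp,L^\perp,-Q}$. By~\cite[Theorem 3]{PVZ23} their Hoffman constants agree when $R=Q$ is a box. Theorem~\ref{thm.criterion} gives a dichotomy for each of the two possible inequalities between these constants. Either the inequality holds for all $A$, all $L$, and all norms, or it fails by an arbitrarily large factor. A condition on the normal cones of $R$ and $Q$ decides which case occurs. Theorem~\ref{thm.classification} solves this condition explicitly for centrally symmetric polytopes.

\section{Hoffman duality identity}\label{sec.identity}

This section proves a dual characterization of Hoffman constants (Theorem~\ref{thm.char}) and derives the duality identity (Theorem~\ref{thm.identity}) from it. We then examine the role of the Slater condition.

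Let $X$ and $Y$ be real Banach spaces. A set-valued mapping $\Phi:X\rightrightarrows Y$ has graph $\graph(\Phi)=\{(u,v):v\in\Phi(u)\}$ and domain $\dom(\Phi)=\{u:\Phi(u)\ne\emptyset\}$. All graphs are assumed nonempty. We call $\Phi$ {\em closed} or {\em convex} if its graph is so, and {\em sublinear} if its graph is a convex cone containing the origin. For $\hat u\in\dom(\Phi)$ let
\[
\Hof(\Phi;\hat u):=\inf\{H\ge0:\dist(v,\Phi(\hat u))\le H\|u-\hat u\|\text{ for all }(u,v)\in\graph(\Phi)\},
\]
with $\inf\emptyset=\infty$. The {\em Hoffman constant} of $\Phi$ is
\[
\Hof(\Phi):=\sup_{\hat u\in\dom(\Phi)}\Hof(\Phi;\hat u).
\]
Minimizing over $u\in\Phi^{-1}(v)$ shows that this agrees with the definition in~\cite{PVZ23} and with the one given above for $P_{A,R,S}$.

Suppose $\Phi$ is sublinear. Its norm in the sense of Robinson~\cite{Robi72} is
\[
\|\Phi\|:=\sup\{\dist(0,\Phi(u)):u\in\dom(\Phi),\ \|u\|\le1\}.
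\]
Its {\em upper adjoint} is the closed sublinear mapping $\Phi^*:Y^*\rightrightarrows X^*$ given by
\[
z\in\Phi^*(w)\iff\ip{z}{u}\le\ip{w}{v}\text{ for all }(u,v)\in\graph(\Phi).
\]
If $\Phi$ is closed and $X,Y$ are reflexive, the bipolar theorem gives
\begin{equation}\label{eq.bipolar}
\graph(\Phi^{**})=-\graph(\Phi).
\end{equation}
Replacing a graph by its negative changes neither the norm nor the Hoffman constant.

\begin{example}\label{ex.adjoint}
The graph of $P_{A,R,S}$ is the image of $R\times S$ under the linear isomorphism $(x,s)\mapsto(Ax-s,x)$. Suppose $R$ and $S$ are closed convex cones. Then $P_{A,R,S}$ is closed and sublinear. Moreover, $\ip{y}{Ax-s}\le\ip{c}{x}$ holds on $R\times S$ exactly when $y\in S^*$ and $c-A\transp y\in R^*$. Thus $(P_{A,R,S})^*=P_{A\transp,S^*,-R^*}$.
\end{example}

For a convex cone $K\subseteq X\times Y$ we write $\Phi_K$ for the mapping with graph $K$. If $\Phi$ is convex, the {\em tangent cone} at $(\bar u,\bar v)\in\graph(\Phi)$ is the cone $T$ generated by $\graph(\Phi)-(\bar u,\bar v)$. Let $\T(\Phi)$ be the collection of these cones. For the tangent cone $T$ at $(\bar u,\bar v)$ we have
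\begin{equation}\label{eq.coder}
z\in(\Phi_T)^*(w)\iff\ip{z}{u-\bar u}\le\ip{w}{v-\bar v}\text{ for all }(u,v)\in\graph(\Phi).
\end{equation}
For polyhedral mappings it is known that $\Hof(\Phi)=\max_{T\in\T(\Phi)}\|\Phi_T\|$, see~\cite{PVZ21,PVZ23}. The following dual counterpart holds for all closed convex mappings.

\begin{theorem}\label{thm.char}
Suppose $\Phi:X\rightrightarrows Y$ is closed and convex. Then
\[
\Hof(\Phi)=\sup_{T\in\T(\Phi)}\|(\Phi_T)^*\|.
\]
\end{theorem}

The proof relies on two lemmas built from standard tools. The first is a form of the Hahn--Banach theorem. The second combines Ekeland's principle with the iteration used in open mapping theorems.

\begin{lemma}\label{lem.hb}
Suppose $C\subseteq X\times\R$ is nonempty and convex, $\lambda\ge0$, and $t\ge-\lambda\|u\|$ for all $(u,t)\in C$. Then there exists $z\in X^*$ with $\|z\|\le\lambda$ such that $\ip{z}{u}\le t$ for all $(u,t)\in C$.
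\end{lemma}
\begin{proof}
The convex cone $K$ generated by $C$ satisfies the same hypothesis. Hence
\[
g(x):=\inf\{t+\lambda\|x-u\|:(u,t)\in K\}
\]
is sublinear and satisfies $-\lambda\|x\|\le g(x)\le\lambda\|x\|$. Any linear functional $z\le g$ has the required properties.
\end{proof}

\begin{lemma}\label{lem.ekeland}
Suppose $\Phi:X\rightrightarrows Y$ is closed and convex, and $\hat u\in\dom(\Phi)$.
\begin{enumerate}
\item[(a)] For all $v_0\in Y$ and $\epsilon\in(0,1)$ there exist $(u_1,v_1)\in\graph(\Phi)$, with tangent cone $T$, and $(w,z)\in\graph((\Phi_T)^*)$ such that
\[
\|u_1-\hat u\|\le\epsilon,\quad\|w\|\le1,\quad\ip{w}{v_1-v_0}\ge(1-\epsilon)\|v_1-v_0\|,\quad\ip{z}{\hat u-u_1}\ge0.
\]
\item[(b)] Let $0\le M<\infty$. Suppose that for all $(u_0,v_0)\in\graph(\Phi)$ and $\epsilon\in(0,1)$ there exists $(u_1,v_1)\in\graph(\Phi)$ with
\[
\|u_1-\hat u\|\le\epsilon\quad\text{and}\quad(1-\epsilon)\|v_1-v_0\|\le M(\|u_0-\hat u\|+\epsilon).
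\]
Then $\Hof(\Phi;\hat u)\le M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $\hat v\in\Phi(\hat u)$. Put $\eta:=\epsilon/2$, $\lambda:=1+\|\hat v-v_0\|/\epsilon$, and
\[
f(u,v):=\|v-v_0\|+\lambda\|u-\hat u\|.
\]
The function $f$ is continuous and nonnegative on the complete metric space $\graph(\Phi)$. By Ekeland's principle~\cite{Ekel74} there is $(u_1,v_1)\in\graph(\Phi)$ with $f(u_1,v_1)\le f(\hat u,\hat v)$ that minimizes
\[
g(u,v):=f(u,v)+\eta\|u-u_1\|+\eta\|v-v_1\|
\]
over $\graph(\Phi)$. The first property gives $\|u_1-\hat u\|\le\epsilon$. Since $g$ is convex and continuous, the second gives a subgradient $(-z,w)$ of $g$ at $(u_1,v_1)$ that is nonnegative on $T$. Thus $z\in(\Phi_T)^*(w)$. The subdifferential sum rule, applied to the four norms in $g$, yields
\[
\|w\|\le1+\eta,\quad\ip{w}{v_1-v_0}\ge(1-\eta)\|v_1-v_0\|,\quad\ip{-z}{u_1-\hat u}\ge(\lambda-\eta)\|u_1-\hat u\|\ge0.
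\]
To finish, divide $(w,z)$ by $1+\eta$ and note that $(1-\eta)/(1+\eta)\ge1-\epsilon$.

(b) Let $(u_0,v_0)\in\graph(\Phi)$ and $\delta>0$. Applying the hypothesis repeatedly with small enough values of $\epsilon$, we obtain $(u_k,v_k)\in\graph(\Phi)$ for $k\ge1$ such that
\[
\|u_k-\hat u\|\le2^{-k}\delta\quad\text{and}\quad\|v_k-v_{k-1}\|\le M\|u_{k-1}-\hat u\|+2^{-k}\delta.
\]
Hence $\sum_k\|v_k-v_{k-1}\|\le M\|u_0-\hat u\|+(M+1)\delta$. The sequence $(v_k)$ therefore converges, and its limit lies in $\Phi(\hat u)$ because $\Phi$ is closed. Letting $\delta\to0$ gives $\dist(v_0,\Phi(\hat u))\le M\|u_0-\hat u\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.char}]
Let $H:=\Hof(\Phi)$ and let $M$ be the supremum in the statement.

We first show $M\le H$, assuming $H<\infty$. Let $T$ be the tangent cone at $(\bar u,\bar v)$, and let $w\in\dom((\Phi_T)^*)$ with $\|w\|\le1$. By~\eqref{eq.coder}, the point $\bar v$ minimizes $\ip{w}{\cdot}$ over $\Phi(\bar u)$. Hence every $(u,v)\in\graph(\Phi)$ satisfies
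\[
\ip{w}{v-\bar v}=\sup_{v'\in\Phi(\bar u)}\ip{w}{v-v'}\ge-\dist(v,\Phi(\bar u))\ge-H\|u-\bar u\|.
\]
Apply Lemma~\ref{lem.hb} to the set of pairs $(u-\bar u,\ip{w}{v-\bar v})$. By~\eqref{eq.coder}, this gives $z\in(\Phi_T)^*(w)$ with $\|z\|\le H$.

We next show $H\le M$, assuming $M<\infty$. Given $\hat u\in\dom(\Phi)$, $(u_0,v_0)\in\graph(\Phi)$, and $\epsilon\in(0,1)$, take $(u_1,v_1)$, $T$, and $w$ from Lemma~\ref{lem.ekeland}(a). By~\eqref{eq.coder}, {\em every} $z'\in(\Phi_T)^*(w)$ satisfies
\[
(1-\epsilon)\|v_1-v_0\|\le\ip{w}{v_1-v_0}\le\ip{z'}{u_1-u_0}\le\|z'\|\,(\|u_0-\hat u\|+\epsilon).
\]
The infimum of $\|z'\|$ over this nonempty set is at most $M$. Thus Lemma~\ref{lem.ekeland}(b) gives $\Hof(\Phi;\hat u)\le M$.
\end{proof}

We now introduce the quantities that are dual to the Hoffman constant. Suppose $\Phi$ is sublinear. A {\em face} of $\graph(\Phi)$ is a nonempty convex subcone $F$ such that $k,k'\in\graph(\Phi)$ and $k+k'\in F$ imply $k,k'\in F$. Let $\F(\Phi)$ be the collection of all faces. Define the {\em decomposition constant}
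\begin{equation}\label{eq.D}
\D(\Phi):=\sup_{\substack{(u,v)\in\graph(\Phi)\\ \|u\|\le1}}\ \inf\{\|v'\|:v'\in\Phi(u),\ v-v'\in\Phi(0)\}.
\end{equation}
The norm $\|\Phi\|$ is small if each consistent problem has {\em some} small solution. The constant $\D(\Phi)$ is small if {\em every} solution is a small solution plus a solution of the homogeneous problem. Decompositions of a single convex set into a compact part and a cone are known as Motzkin decompositions, and their dual description is studied in~\cite{GMT10}.

If $(u,v)$ lies in a face $F$ and $v'$ is as in~\eqref{eq.D}, then $(u,v)=(u,v')+(0,v-v')$ forces $(u,v')\in F$. Therefore
\begin{equation}\label{eq.easy}
\|\Phi\|\le\sup_{F\in\F(\Phi)}\|\Phi_F\|\le\D(\Phi).
\end{equation}

\begin{theorem}[Hoffman duality identity]\label{thm.identity}
Suppose $\Phi:X\rightrightarrows Y$ is closed and sublinear. The following identities hold in $[0,\infty]$.
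\begin{enumerate}
\item[(a)] For arbitrary Banach spaces $X$ and $Y$,
\[
\Hof(\Phi)=\sup_{F\in\F(\Phi^*)}\|(\Phi^*)_F\|=\D(\Phi^*).
\]
\item[(b)] If $X$ and $Y$ are reflexive, then
\[
\Hof(\Phi^*)=\sup_{F\in\F(\Phi)}\|\Phi_F\|=\D(\Phi).
\]
\item[(c)] If $X$ and $Y$ are finite-dimensional and $\Phi(0)$ contains no line, then
\[
\Hof(\Phi^*)=\sup\{\|v\|:v\in\ext\Phi(u),\ \|u\|\le1\},
\]
where $\ext$ denotes the set of extreme points.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The tangent cone at $(\bar u,\bar v)$ is $T=\graph(\Phi)+\R(\bar u,\bar v)$. Consequently
\begin{equation}\label{eq.exposed}
\graph((\Phi_T)^*)=\{(w,z)\in\graph(\Phi^*):\ip{z}{\bar u}=\ip{w}{\bar v}\},
\end{equation}
which is a face of $\graph(\Phi^*)$. Theorem~\ref{thm.char} and~\eqref{eq.easy} give
\[
\Hof(\Phi)\le\sup_{F\in\F(\Phi^*)}\|(\Phi^*)_F\|\le\D(\Phi^*).
\]
It remains to show $\D(\Phi^*)\le H:=\Hof(\Phi)$ when $H<\infty$. Let $z\in\Phi^*(w)$ with $\|w\|\le1$, and consider the convex set
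\[
C:=\{(u-u',\ \ip{w}{v}-\ip{z}{u'}):(u,v)\in\graph(\Phi),\ u'\in\dom(\Phi)\}.
\]
Since $\ip{z}{u'}\le\ip{w}{v'}$ for all $v'\in\Phi(u')$, we have
\[
\ip{w}{v}-\ip{z}{u'}\ge\sup_{v'\in\Phi(u')}\ip{w}{v-v'}\ge-\dist(v,\Phi(u'))\ge-H\|u-u'\|.
\]
By Lemma~\ref{lem.hb} there is $z'\in X^*$ with $\|z'\|\le H$ such that
\[
\ip{z'}{u-u'}\le\ip{w}{v}-\ip{z}{u'}\quad\text{for all }(u,v)\in\graph(\Phi),\ u'\in\dom(\Phi).
\]
Taking $u'=0$ gives $z'\in\Phi^*(w)$. Taking $(u,v)=(0,0)$ gives $\ip{z-z'}{u'}\le0$ on $\dom(\Phi)$, that is, $z-z'\in\Phi^*(0)$. Hence $\D(\Phi^*)\le H$.

(b) Apply part (a) to $\Phi^*$ and use~\eqref{eq.bipolar}.

(c) Each nonempty $\Phi(u)$ is closed and convex with recession cone $\Phi(0)$, so it contains no line. Such a set is the convex hull of its extreme points plus its recession cone~\cite[Theorem 18.5]{Rock70}. Thus $\D(\Phi)$ is at most the stated supremum. Conversely, let $v\in\ext\Phi(u)$ and let $v'$ be as in~\eqref{eq.D}. Then $v$ is the midpoint of the points $v'$ and $v+(v-v')$ of $\Phi(u)$, and so $v'=v$. Hence $\D(\Phi)$ equals the stated supremum, and part (b) applies.
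\end{proof}

There is also an identity for each fixed right-hand side. It is in the spirit of the descriptions of error bounds through bounded multipliers in~\cite{BT96,ZN07}. We use the convention $\dist(0,\emptyset)=\infty$.

\begin{theorem}\label{thm.local}
Suppose $\Phi:X\rightrightarrows Y$ is closed and sublinear, and $\hat u\in\dom(\Phi)$. Then
\[
\Hof(\Phi;\hat u)=\sup_{\substack{w\in\dom(\Phi^*)\\ \|w\|\le1}}\dist\Big(0,\ \argmax_{z\in\Phi^*(w)}\ip{z}{\hat u}\Big).
\]
In particular $\Hof(\Phi;0)=\|\Phi^*\|$. If $X$ and $Y$ are reflexive, then also $\Hof(\Phi^*;0)=\|\Phi\|$.
\end{theorem}
\begin{proof}
Let $H$ and $M$ denote the left-hand and right-hand sides.

Suppose $H<\infty$, and let $w\in\dom(\Phi^*)$ with $\|w\|\le1$. The number $\mu:=\inf_{v\in\Phi(\hat u)}\ip{w}{v}$ is an upper bound for $\ip{\cdot}{\hat u}$ on $\Phi^*(w)$, so it is finite. On $\graph(\Phi)$ we have
\[
\ip{w}{v}-\mu\ge-\dist(v,\Phi(\hat u))\ge-H\|u-\hat u\|.
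\]
Lemma~\ref{lem.hb} gives $z$ with $\|z\|\le H$ and $\ip{z}{u-\hat u}\le\ip{w}{v}-\mu$ on $\graph(\Phi)$. Since the graph is a cone, this means that $z\in\Phi^*(w)$ and $\ip{z}{\hat u}\ge\mu$. Thus $z$ is a maximizer, and $M\le H$.

Suppose $M<\infty$. Given $(u_0,v_0)\in\graph(\Phi)$ and $\epsilon\in(0,1)$, take $(u_1,v_1)$ and $(w,z)$ from Lemma~\ref{lem.ekeland}(a). By~\eqref{eq.exposed} we have $z\in\Phi^*(w)$, and every maximizer $z'\in\Phi^*(w)$ satisfies
\[
\ip{z'}{\hat u}\ge\ip{z}{\hat u}\ge\ip{z}{u_1}=\ip{w}{v_1}\quad\text{and}\quad\ip{z'}{u_0}\le\ip{w}{v_0}.
\]
Hence $(1-\epsilon)\|v_1-v_0\|\le\|z'\|\,\|u_0-\hat u\|$. Taking the infimum over $z'$ and applying Lemma~\ref{lem.ekeland}(b) gives $H\le M$.

For $\hat u=0$ every $z\in\Phi^*(w)$ is a maximizer. This and~\eqref{eq.bipolar} give the last two claims.
\end{proof}

Theorem~\ref{thm.local} accounts for the gap in~\eqref{eq.pvz}: the left-hand side of that inequality measures only the homogeneous dual problem. We next extend the Slater comparison of~\cite{PVZ23} to all closed sublinear mappings. Reflexivity is not needed here.

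\begin{corollary}\label{cor.slater}
Suppose $\Phi:X\rightrightarrows Y$ is closed and sublinear, and the closure of $\dom(\Phi)$ is a linear subspace. Then $\Hof(\Phi)=\Hof(\Phi^*;0)\le\Hof(\Phi^*)$.
\end{corollary}
\begin{proof}
The cone $\Phi^*(0)$ is the polar of $\dom(\Phi)$, so it is a linear subspace. Thus $z-\Phi^*(0)\subseteq\Phi^*(w)$ whenever $z\in\Phi^*(w)$, and the inner infimum in $\D(\Phi^*)$ equals $\dist(z,\Phi^*(0))$. By homogeneity $\D(\Phi^*)=\Hof(\Phi^*;0)$. Now apply Theorem~\ref{thm.identity}(a).
\end{proof}

\begin{corollary}\label{cor.conic}
Suppose $R\subseteq\R^n$ and $S\subseteq\R^m$ are closed convex cones and $A\in\R^{m\times n}$.
\begin{enumerate}
\item[(a)] The following identities hold:
\begin{align*}
\Hof(P_{A\transp,S^*,-R^*})&=\sup\{\|P_{A,R',S'}\|:R'\text{ face of }R,\ S'\text{ face of }S\},\\
\Hof(P_{A,R,S})&=\sup\{\|P_{A\transp,S',-R'}\|:R'\text{ face of }R^*,\ S'\text{ face of }S^*\}.
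\end{align*}
\item[(b)] If some $x\in\ri(R)$ satisfies $Ax\in\ri(S)$, then $\Hof(P_{A,R,S})\le\Hof(P_{A\transp,S^*,-R^*})$. If some $y\in\ri(S^*)$ satisfies $-A\transp y\in\ri(R^*)$, then the reverse inequality holds.
\end{enumerate}
\end{corollary}
\begin{proof}
The faces of a product of cones are the products of their faces. Thus part (a) follows from Theorem~\ref{thm.identity} and Example~\ref{ex.adjoint}. The first condition in (b) places the origin in the relative interior of the cone $A(R)-S=\dom(P_{A,R,S})$. This cone is therefore a subspace, and Corollary~\ref{cor.slater} applies. The second statement follows in the same way from~\eqref{eq.bipolar}.
\end{proof}

The next example illustrates the identity for a non-polyhedral cone. The one after it shows that reflexivity cannot be dropped from Theorem~\ref{thm.identity}(b), even for the weaker inequality~\eqref{eq.pvz}.

\begin{example}
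Let $\mathcal A$ be a linear map on the symmetric $k\times k$ matrices, where $k\ge2$. A matrix $Z\succeq0$ is an extreme point of $\{Z'\succeq0:\mathcal AZ'=\mathcal AZ\}$ exactly when $\mathcal A$ is injective on the symmetric matrices whose range lies in the range of $Z$. By Theorem~\ref{thm.identity}(c), the Hoffman constant of the linear matrix inequality $\mathcal A^*y\preceq C$ is the supremum of $\|Z\|$ over all such $Z$ with $\|\mathcal AZ\|\le1$.

If $\mathcal A$ is the orthogonal projection onto the matrices of trace zero, these $Z$ are the singular positive semidefinite matrices. In the Frobenius norm they satisfy $\|\mathcal AZ\|^2=\|Z\|^2-(\tr Z)^2/k\ge\|Z\|^2/k$, with equality for orthogonal projections of rank $k-1$. The Hoffman constant is thus exactly $\sqrt k$. If instead $k=2$ and $\mathcal AZ=Z_{11}-Z_{22}$, then the matrices $Z=xx\transp$ with $x=(\cosh t,\sinh t)$ show that it is infinite.
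\end{example}

\begin{example}
Let $X=\R^2$ with the Euclidean norm, let $Y=\ell_1$ with unit vectors $e_0,e_1,\dots$, and let $M>0$. Let $\graph(\Phi)$ be the closed convex cone generated by the points $((1,1/k),e_k)$ and $((0,0),Me_0-e_k)$ for $k\ge1$. Then
\[
z\in\Phi^*(w)\iff z_1+z_2/k\le w_k\le Mw_0\ \text{ for all }k\ge1.
\]
Adjusting $z_1$ shows that $\Hof(\Phi^*)\le1$. Adding the two generators and letting $k\to\infty$ gives $Me_0\in\Phi((1,0))$. Now let $v\in\Phi((1,0))$ and $j\ge1$. Take $z=(1,-j)$, $w_0=1/M$, $w_k=0$ for $1\le k<j$, and $w_k=1$ for $k\ge j$. Then $z\in\Phi^*(w)$, so $1\le v_0/M+\sum_{k\ge j}v_k$. Letting $j\to\infty$ gives $v_0\ge M$. Hence $\|\Phi\|\ge M$.
\end{example}

We end this section with a converse to Corollary~\ref{cor.slater}. For a polyhedral cone $D$, the set $D\cup(-D)$ is a subspace exactly when $D$ is a subspace or a half-space within a subspace. Apart from the half-space case and constant mappings, the Slater condition is thus necessary for a comparison that holds in all norms.

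\begin{theorem}\label{thm.converse}
Suppose $\Phi:\R^p\rightrightarrows\R^q$ is polyhedral, sublinear, and not constant on $D:=\dom(\Phi)$.
\begin{enumerate}
\item[(a)] If $D\cup(-D)$ is not a linear subspace, then for every $C>0$ and every norm on $\R^q$ there is an inner product norm on $\R^p$ for which $\Hof(\Phi)>C\cdot\Hof(\Phi^*)$.
\item[(b)] Let $\Psi(u,u'):=\Phi(u)\times\Phi(u')$. Then $D$ is a linear subspace if and only if $\Hof(\Psi)\le\Hof(\Psi^*)$ for all norms on $\R^{2p}$ and $\R^{2q}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The set $\Omega:=\spn(D)\setminus(D\cup(-D))$ is nonempty, open in $\spn(D)$, and invariant under nonzero scalings. In particular it contains a basis of $\spn(D)$. Any two points of $\ri(D)$ are joined within $\ri(D)$ by a polygonal path whose segments are parallel to vectors of this basis. By Hoffman's lemma $\Hof(\Phi)<\infty$, and $\Phi$ has closed values, so $\Phi$ is not constant on $\ri(D)$. Hence there are $u,u'\in D$ with $\Phi(u)\ne\Phi(u')$ and $e:=u-u'\in\Omega$.

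For $t\ge0$ define an inner product norm by $\|x\|_{(t)}^2:=\|x\|_2^2+t^2\dist_2(x,\R e)^2$. Since $\|e\|_{(t)}$ does not depend on $t$, the pair $u,u'$ gives a positive lower bound on $\Hof(\Phi)$ that is independent of $t$. On the other hand $D\cap\R e=\{0\}$, so there is $\gamma>0$ with $\|x\|_{(t)}\ge\gamma t\|x\|_2$ for all $x\in D$ and $t\ge0$. The definition~\eqref{eq.D} evaluates this norm only on $D$. Thus Theorem~\ref{thm.identity}(b) gives
\[
\Hof(\Phi^*)=\D(\Phi)\le\frac{\D_0}{\gamma t},
\]
where $\D_0$ is the value of $\D(\Phi)=\Hof(\Phi^*)$ at $t=0$. This value is finite by Hoffman's lemma, so the claim follows by taking $t$ large.

(b) Necessity of the inequality follows from Corollary~\ref{cor.slater}. If $D$ is not a subspace, pick $u\in D$ with $-u\notin D$. Then $(u,-u)$ lies in $\spn(D\times D)$ but not in $\pm(D\times D)$, and part (a) applies to $\Psi$.
\end{proof}

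The half-space exception does occur. The mapping $\Phi(u)=\{u\}$ with domain $\R_+$ satisfies $\Hof(\Phi)=\D(\Phi)=\Hof(\Phi^*)$ in all norms.

\section{Non-conic feasibility problems}\label{sec.nonconic}

This section determines when the two problems in~\eqref{eq.pair} have comparable or equal Hoffman constants. Throughout, $R,Q\subseteq\R^n$ are nonempty polyhedra, and we abbreviate
\[
\Hof_R:=\Hof(P_{A,R,L}),\qquad\Hof_Q^*:=\Hof(P_{A\transp,L^\perp,-Q}).
\]
The phrase {\em for all data} means for all $m$, all $A\in\R^{m\times n}$, all subspaces $L\subseteq\R^m$, and all norms on $\R^n$ and $\R^m$.

A nonempty face $F$ of $R$ has {\em direction} $\dir(F):=\spn(F-F)$. Its {\em normal cone} consists of all $s$ such that every point of $F$ minimizes $\ip{s}{\cdot}$ over $R$. This cone spans $\dir(F)^\perp$. Let $\V(R)$ and $\N(R)$ be the collections of directions and of normal cones of the nonempty faces of $R$, including $R$ itself. The members of $\N(R)$ are the duals of the tangent cones of $R$, and their faces again belong to $\N(R)$.

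We say that $R$ {\em covers} a subspace $U$ if each point of $U$ lies in $N\cup(-N)$ for some $N\in\N(R)$ with $\spn(N)=U$. Note that this forces $U^\perp\in\V(R)$.

\begin{theorem}\label{thm.criterion}
Suppose $R,Q\subseteq\R^n$ are nonempty polyhedra.
\begin{enumerate}
\item[(a)] The inequality $\Hof_R\le\Hof_Q^*$ holds for all data if and only if $Q$ covers every $V\in\V(R)$ with $V\ne\{0\}$.
\item[(b)] The inequality $\Hof_Q^*\le\Hof_R$ holds for all data if and only if $R$ covers every $U\in\V(Q)$ with $U\ne\R^n$.
\end{enumerate}
If the covering condition in either part fails, then for Euclidean norms, $L=\{0\}$, and some $m\le n$ there is a convergent sequence of matrices along which the left-hand side of that inequality tends to infinity and the right-hand side stays bounded.
\end{theorem}

The proof relies on two lemmas. For a polyhedral cone $N\subseteq\R^n$ put
\[
\alpha(N):=\|P_{A,N,L}\|,\qquad\beta(N):=\|P_{A\transp,L^\perp,-N}\|.
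\]
Both quantities are unchanged when $N$ is replaced by $-N$.

\begin{lemma}\label{lem.formulas}
For all data,
\begin{align}
\Hof_R&=\max_{N\in\N(R)}\beta(N)=\max_{N\in\N(R)}\min\{\beta(N),\beta(\spn N)\},\label{eq.HR}\\
\Hof_Q^*&=\max_{N\in\N(Q)}\alpha(N)=\max_{N\in\N(Q)}\min\{\alpha(N),\alpha(\spn N)\}.\label{eq.HQ}
\end{align}
Moreover, $\alpha(V)=\beta(V^\perp)$ for every subspace $V\subseteq\R^n$.
\end{lemma}
\begin{proof}
By Example~\ref{ex.adjoint}, the tangent cones to $\graph(P_{A,R,L})$ are the graphs of the mappings $P_{A,N^*,L}$ with $N\in\N(R)$, whose adjoints are $P_{A\transp,L^\perp,-N}$. Likewise, the tangent cones to $\graph(P_{A\transp,L^\perp,-Q})$ are the graphs of the mappings $P_{A\transp,L^\perp,-N^*}$ with $N\in\N(Q)$, whose adjoints are $P_{A,-N,L}$. Theorem~\ref{thm.char} now gives the first equalities in~\eqref{eq.HR} and~\eqref{eq.HQ}.

The second equalities follow from the usual reduction to basic solutions. Suppose an affine subspace $W$ meets a polyhedral cone $N$, and let $N'$ be a minimal face of $N$ that meets $W$. The connected set $W\cap\spn N'$ meets $N'$ and misses its relative boundary. Hence $W\cap\spn N'=W\cap N'$. For $b\in\dom(P_{A,N,L})$, apply this to $W=\{x:Ax-b\in L\}$. We obtain a face $N'$ of $N$ with
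\[
\dist(0,P_{A,N,L}(b))\le\min\{\alpha(N'),\alpha(\spn N')\}\,\|b\|.
\]
Since $\N(Q)$ is closed under taking faces, \eqref{eq.HQ} follows. The same argument with $W=c-A\transp(L^\perp)$ proves~\eqref{eq.HR}.

Finally, the graph of $P_{A,V,L}$ is a subspace, so its Hoffman constant equals its norm $\alpha(V)$. By~\eqref{eq.HR} with $R=V$, it also equals $\beta(V^\perp)$.
\end{proof}

The second lemma constructs a matrix that is degenerate on exactly one member of a finite family of subspaces. Here $e_1$ is the first unit vector.

\begin{lemma}\label{lem.degenerate}
Let $\mathcal W$ be a finite family of subspaces of $\R^n$, and let $V\in\mathcal W$ have dimension $m\ge1$. Let $O_1\subseteq V$ and $O_2\subseteq V^\perp$ be nonempty and relatively open. Then there exist $x\in O_1\setminus\{0\}$, $s\in O_2$, and $A_0\in\R^{m\times n}$ such that
\[
A_0x=0,\qquad A_0\transp e_1=s,\qquad A_0(V)=e_1^\perp,
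\]
and the restriction of $A_0$ to each $V'\in\mathcal W\setminus\{V\}$ is injective or maps onto $\R^m$.
\end{lemma}
\begin{proof}
Finitely many proper subspaces cannot cover a nonempty open set. We may therefore choose $x\in O_1\setminus\{0\}$ and $s\in O_2$ such that, for all $V'\in\mathcal W$,
\[
x\in V'\iff V\subseteq V'\qquad\text{and}\qquad s\perp V'\iff V'\subseteq V.
\]
Let $A_0$ have rows $s,a_2,\dots,a_m$ with $a_i\in x^\perp$. Since $s\in x^\perp$ as well, $A_0x=0$.

The rank of $A_0$ on $V'$ is the rank of the orthogonal projections of these rows onto $V'$. Write $[\cdot]$ for $1$ if the enclosed statement holds and $0$ otherwise. The projection of $x^\perp$ onto $V'$ has dimension $\dim V'-[x\in V']$, and the projection of $s$ vanishes exactly when $s\perp V'$. Hence, for $(a_2,\dots,a_m)$ outside a proper algebraic subset of $(x^\perp)^{m-1}$, the rank of $A_0$ on each $V'\in\mathcal W$ equals
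\[
\min\{\dim V'-[V\subseteq V'],\ m-[V'\subseteq V]\}.
\]
This is $\min\{\dim V',m\}$ if $V'\ne V$, and it is $m-1$ if $V'=V$. Since $s\perp V$ we have $A_0(V)\subseteq e_1^\perp$, and equality follows by comparing dimensions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.criterion}]
{\em Sufficiency.} Lemma~\ref{lem.formulas} gives
\begin{equation}\label{eq.upper}
\Hof_R\le\max_{V\in\V(R)}\alpha(V)\qquad\text{and}\qquad\Hof_Q^*\le\max_{U\in\V(Q)}\beta(U).
\end{equation}
Suppose $Q$ covers $V$, and let $x\in P_{A,V,L}(b)$. Then $x\in\sigma N\subseteq V$ for some $N\in\N(Q)$ and some sign $\sigma$. Thus $P_{A,\sigma N,L}(b)$ is a nonempty subset of $P_{A,V,L}(b)$, and $\dist(0,P_{A,V,L}(b))\le\alpha(N)\|b\|$. By~\eqref{eq.HQ},
\begin{equation}\label{eq.lower}
\alpha(V)\le\Hof_Q^*\quad\text{whenever $Q$ covers $V$.}
\end{equation}
The same argument, applied to the slack $c-A\transp y\in U$, shows that $\beta(U)\le\Hof_R$ whenever $R$ covers $U$. Since $\alpha(\{0\})=\beta(\R^n)=0$, sufficiency follows in both parts.

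\medskip
{\em Necessity.} We use Euclidean norms and $L=\{0\}$. Let
\[
\mathcal W:=\V(R)\cup\{U^\perp:U\in\V(Q)\}.
\]
Fix a nonzero $V\in\mathcal W$, and let $x,s,A_0$ be as in Lemma~\ref{lem.degenerate}. The choice of $V$, $O_1$, and $O_2$ is made at the end of the proof. For $\epsilon>0$ put
\[
A=A_\epsilon:=A_0+\epsilon e_1x\transp.
\]
Then $A_\epsilon x=\epsilon\|x\|^2e_1$ and $A_\epsilon\transp e_1=s+\epsilon x$. Since $A_0(V)=e_1^\perp$, the matrix $A_\epsilon$ maps $V$ bijectively onto $\R^m$. We establish two facts about the limit $\epsilon\to0$.

\medskip
\noindent{\bf Fact 1.} If $x\in N\cup(-N)$ for some $N\in\N(Q)$ that spans $V$, then $\Hof_Q^*\to\infty$. Otherwise $\Hof_Q^*$ stays bounded.

\medskip
In the first case $A_\epsilon$ is injective on $N$, so $\alpha(N)\ge\|x\|/\|A_\epsilon x\|=1/(\epsilon\|x\|)$.

In the second case let $N\in\N(Q)$ and $V':=\spn N\in\mathcal W$. If $A_0(V')=\R^m$, then $\alpha(V')$ stays bounded, because the smallest singular value of a surjection stays bounded away from zero under small perturbations. If not, then either $A_0$ is injective on $V'$, or $V'=V$ and $V\cap\ker A_0=\R x$. Either way $N\cap\ker A_0=\{0\}$. By compactness there is $\gamma>0$ such that $\|A_\epsilon x'\|\ge\gamma\|x'\|$ for all $x'\in N$ and all small $\epsilon$. Thus $\alpha(N)\le1/\gamma$. Fact 1 now follows from~\eqref{eq.HQ}.

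\medskip
\noindent{\bf Fact 2.} If $s\in N\cup(-N)$ for some $N\in\N(R)$ that spans $V^\perp$, then $\Hof_R\to\infty$. Otherwise $\Hof_R$ stays bounded.

\medskip
Since $A_\epsilon(V)=\R^m$, the only solution of $\epsilon x-A_\epsilon\transp y\in V^\perp$ is $y=e_1$. Its slack is $-s$. In the first case this gives $\beta(N)=\beta(-N)\ge1/(\epsilon\|x\|)$.

In the second case let $N\in\N(R)$ and $V':=N^\perp\in\mathcal W$. If $A_0$ is injective on $V'$, then $A_0\transp$ followed by the orthogonal projection onto $V'$ is surjective. Hence $\beta(\spn N)$ stays bounded. If not, then $A_0(V')=\R^m$ or $V'=V$. We claim that in both situations $-A_0\transp y\in N$ implies $y=0$. Indeed, such a $y$ is orthogonal to $A_0(V')$, which settles the first situation. In the second it gives $y=te_1$ and $-ts\in N$, and so $t=0$ by the assumption on $s$. By compactness there is $\gamma>0$ such that $\dist(-A_\epsilon\transp y,N)\ge\gamma\|y\|$ for all $y$ and all small $\epsilon$. Thus $c-A_\epsilon\transp y\in N$ implies $\|y\|\le\|c\|/\gamma$, and $\beta(N)\le1/\gamma$. Fact 2 now follows from~\eqref{eq.HR}.

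\medskip
The points of a subspace at which the covering condition fails form a relatively open set, since their complement is a finite union of closed cones. If $Q$ does not cover some nonzero $V\in\V(R)$, let $O_1\subseteq V$ be this set, and let $O_2:=\ri(N)$ for some $N\in\N(R)$ that spans $V^\perp$. Then $\Hof_R\to\infty$ and $\Hof_Q^*$ stays bounded. If $R$ does not cover some $U\in\V(Q)$ with $U\ne\R^n$, take $V:=U^\perp$. Let $O_2\subseteq U$ be the set where covering fails, and let $O_1:=\ri(N)$ for some $N\in\N(Q)$ that spans $V$. Then $\Hof_Q^*\to\infty$ and $\Hof_R$ stays bounded.
\end{proof}

A full-dimensional polytope always covers $\{0\}$ and $\R^n$. For two such polytopes, Theorem~\ref{thm.criterion} therefore says that $\Hof_R=\Hof_Q^*$ for all data if and only if
\begin{equation}\label{eq.cover}
Q\text{ covers every member of }\V(R)\quad\text{and}\quad R\text{ covers every member of }\V(Q).
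\end{equation}
The next theorem lists all centrally symmetric solutions of~\eqref{eq.cover}. The box identity of~\cite{PVZ23} is the case in which every factor is a segment.

\begin{theorem}\label{thm.classification}
Suppose $R,Q\subseteq\R^n$ are full-dimensional centrally symmetric polytopes. Then $\Hof_R=\Hof_Q^*$ for all data if and only if there is a nonsingular $M\in\R^{n\times n}$ such that
\[
M(R)=R_1\times\cdots\times R_k\qquad\text{and}\qquad M^{-\mathsf T}(Q)=Q_1\times\cdots\times Q_k,
\]
where for each $i$ either $R_i,Q_i\subseteq\R$ are segments, or $R_i,Q_i\subseteq\R^2$ are polygons and the edge directions of $Q_i$ are those of $R_i$ rotated by a right angle.
\end{theorem}
\begin{proof}
Replacing $(R,Q)$ by $(M(R),M^{-\mathsf T}(Q))$ applies $M$ to the members of $\V(R)$ and $\N(Q)$, and applies $M^{-\mathsf T}$ to the members of $\V(Q)$ and $\N(R)$. Hence it preserves~\eqref{eq.cover}.

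Suppose $R$ and $Q$ are products as described. Their factors are centrally symmetric. Thus each $V_i\in\V(R_i)$ is the union of the cones in $\N(Q_i)$ that span $V_i$, with no change of sign needed. Faces and normal cones of a product are products of faces and of normal cones. Hence $Q$ covers every member of $\V(R)$. Interchanging $R$ and $Q$ gives~\eqref{eq.cover}.

Conversely, suppose~\eqref{eq.cover} holds. Then
\begin{equation}\label{eq.perp}
\V(Q)=\{V^\perp:V\in\V(R)\}.
\end{equation}
In particular $R$ covers $V^\perp$ for every $V\in\V(R)$, and the analogous statement holds for $Q$. We proceed in three steps.

\medskip
{\em Step 1: $\V(R)$ is closed under sums and intersections.} Let $V_1,V_2\in\V(R)$ and $Z:=V_1+V_2$. Choose $s\in Z^\perp$ that is orthogonal to a member of $\V(R)$ only if that member lies in $Z$. Let $F$ be the face of $R$ on which $\ip{s}{\cdot}$ is minimal. Then $\dir(F)\subseteq Z$. Since $R$ covers $V_i^\perp$ and $\N(R)=-\N(R)$, the vector $s$ lies in the normal cone of a face with direction $V_i$. That face is contained in $F$, so $V_i\subseteq\dir(F)$ for $i=1,2$. Hence $Z=\dir(F)\in\V(R)$. In the same way $\V(Q)$ is closed under sums. By~\eqref{eq.perp}, $\V(R)$ is then closed under intersections.

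\medskip
Let $E$ consist of one spanning vector for each edge direction of $R$.

\medskip
{\em Step 2: every minimal linearly dependent subset of $E$ has three elements.} Suppose not. After rescaling, there is a minimal dependency $f_1+\cdots+f_r=0$ with $r\ge4$. The intersection of $\spn\{f_1,f_2,f_3\}$ and $\spn\{f_4,\dots,f_r\}$ is the line spanned by $f_1+f_2+f_3$. By Step 1 this line belongs to $\V(R)$.

View the one-dimensional members of $\V(R)$ inside $\spn\{f_1,f_2,f_3\}$ as a finite set $\mathcal P$ of points in a real projective plane. It contains the four points given by $f_1$, $f_2$, $f_3$, and $f_1+f_2+f_3$, no three of which are collinear. By Step 1, any two distinct lines spanned by points of $\mathcal P$ meet in a point of $\mathcal P$.

The Sylvester--Gallai theorem (see~\cite{BM90}) states that for every finite non-collinear set in the real projective plane, some line contains exactly two of its points. Let $\ell$ be such a line for $\mathcal P$. One of the four points above is not on $\ell$. The three lines joining it to the other three meet $\ell$ in three distinct points of $\mathcal P$. This is a contradiction.

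\medskip
{\em Step 3: the product structure.} The set $E$ spans $\R^n$, so after a change of coordinates we may assume that it contains the unit vectors $e_1,\dots,e_n$. By Step 2, every other vector in $E$ has exactly two nonzero entries. If two such vectors had supports $\{i,j\}$ and $\{j,l\}$ with $i\ne l$, then together with $e_i$ and $e_l$ they would form a minimal dependent set of size four. Hence these supports are equal or disjoint. After a permutation, the coordinates split into consecutive blocks of size one or two, and each vector of $E$ is supported in one block.

The direction of a facet of $R$ is spanned by vectors of $E$. It is therefore the direct sum of its intersections with the block subspaces. Since it has codimension one, its normal is supported in a single block. By~\eqref{eq.perp}, the facet normals of $Q$ are multiples of vectors in $E$, so they too are supported in single blocks. Thus both $R$ and $Q$ are products over the blocks. In a block of size two, \eqref{eq.perp} says that the edge directions of $R_i$ are exactly the lines normal to the edges of $Q_i$.
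\end{proof}

For instance, the identity holds for all data when $R=Q$ is a product of regular octagons. On the other hand, it fails by an arbitrarily large factor for the $\ell_1$ ball in dimension $n\ge3$ and any full-dimensional centrally symmetric partner. The following example shows that symmetry cannot be omitted from Theorem~\ref{thm.classification}.

\begin{example}\label{ex.sporadic}
Let $n\in\{3,4\}$. Put $a_i:=e_i$ for $1\le i\le n$ and $a_0:=-(e_1+\cdots+e_n)$. For $x\in\R^n$ write $x_0:=3+\ip{a_0}{x}$. Consider
\[
R:=\{x\in\R^n:0\le x_i\le2\text{ for }i=0,\dots,n\},\qquad Q:=\sum_{i=0}^n[0,a_i].
\]
For $n=3$ these are affine images of a truncated tetrahedron and a rhombic dodecahedron. We verify~\eqref{eq.cover}.

For $B\subseteq\{0,\dots,n\}$ let $S_B:=\spn\{a_i:i\in B\}$. The members of $\V(Q)$ are $\R^n$ and the subspaces $S_B$ with $|B|\le n-1$. The normal cones of $Q$ are the cells of the arrangement of the hyperplanes $a_i^\perp$. Hence $Q$ covers every $S_B^\perp$.

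Let $I$ and $J$ be disjoint. Since $x_0+\cdots+x_n=3$, there is $x\in R$ with $\{i:x_i=0\}=I$ and $\{i:x_i=2\}=J$ exactly when $|J|\le1$ and $|I|\le n-1$. The corresponding normal cone is generated by the vectors $a_i$ for $i\in I$ and $-a_j$ for $j\in J$. Thus every member of $\V(R)$ has the form $S_B^\perp$ and is covered by $Q$. If $|B|\le n-1\le3$, then either $\sum_{i\in B}t_ia_i$ or its negative has at most one negative coefficient. Hence $R$ covers $S_B$, and it also covers $\R^n$.

Therefore $\Hof_R=\Hof_Q^*$ for all data. Yet $Q$ is not linearly equivalent to a product of segments and polygons, because its edge directions form a minimal dependent set of size $n+1\ge4$.
\end{example}

Our last result evaluates the common Hoffman constant. Part (b) is the identity conjectured in~\cite{PVZ23} for the circuit imbalance measure $\kappa(A)$. Upper bounds of Hoffman type in terms of $\kappa(A)$ are due to Dadush, Natura, and V\'egh~\cite{DNV20}. We use their formula, stated in~\cite[Proposition 3.1]{ENV22}: if $A\in\R^{m\times n}$ has full row rank, then $\kappa(A)$ is the largest absolute value of an entry of $A_B^{-1}A$ over all nonsingular $m\times m$ submatrices $A_B$.

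\begin{corollary}\label{cor.kappa}
\leavevmode
\begin{enumerate}
\item[(a)] If $R$ and $Q$ satisfy both covering conditions in Theorem~\ref{thm.criterion}, then for all data
\[
\Hof_R=\Hof_Q^*=\max_{V\in\V(R)}\|P_{A,V,L}\|.
\]
\item[(b)] Suppose $A$ has full row rank, $L_A:=\ker(A)$, and $\B\subseteq\R^n$ is a full-dimensional box. Measure $b$ in the $\ell_1$ norm and $x$ in the $\ell_\infty$ norm. Then
\[
\Hof(P_{I_n,\B,L_A})=\Hof(P_{I_n,L_A^\perp,-\B})=\kappa(A).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from~\eqref{eq.upper},~\eqref{eq.lower}, and $\Hof_Q^*\le\Hof_R$.

For part (b), the members of $\V(\B)$ are the coordinate subspaces $\R^I$, and
\[
P_{I_n,\R^I,L_A}(b)=\{x\in\R^I:Ax=Ab\}.
\]
Extend a maximal independent set of columns of $A_I$ to a basis $B$. Whenever the displayed set is nonempty, it contains $A_B^{-1}Ab$, padded with zeros. If $I$ is itself a basis, this is its only element. Hence the maximum in part (a) equals $\max_B\|A_B^{-1}A\|_{1\to\infty}=\kappa(A)$.
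\end{proof}

\section{Conclusions}

Theorem~\ref{thm.identity} replaces the Hoffman duality inequality by an identity that holds for all closed sublinear mappings between reflexive spaces. It shows that polyhedrality plays no part in the comparison of primal and dual Hoffman constants, whereas the Slater condition is essentially forced. For non-conic problems of the form~\eqref{eq.pair}, Theorem~\ref{thm.criterion} characterizes the reference polyhedra for which the two constants always agree. Theorem~\ref{thm.classification} lists them among full-dimensional centrally symmetric polytopes.

Two questions remain open. First, we do not have an explicit list of the solutions of~\eqref{eq.cover} without central symmetry. In view of Example~\ref{ex.sporadic}, it would be interesting to know whether solutions that are not products exist in every dimension. Second, when $Y$ is reflexive, the quantity $\Hof(\Phi;\hat u)$ equals the supremum of the calmness moduli of $\Phi$ at the points $(\hat u,v)$ with $v\in\Phi(\hat u)$, by~\cite[Theorem 4]{CCP22}. Theorem~\ref{thm.local} thus gives a duality identity for this supremum, in the direction proposed in~\cite{PVZ23}. We have not treated the calmness modulus at a single point.

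\end{document}
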